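# Short Proofs of Two Congestion Guarantees for Multipath Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banner and Orda gave two approximation schemes for minimizing congestion by multipath routing. The first attains the optimal congestion while exceeding the bounds on path length by a factor of at most $1+\varepsilon$. The second routes a single commodity over at most $\lceil Kr\rceil$ paths, for any $r\ge1$, with congestion at most $1+1/r$ times the optimum for $K$ paths. We give short proofs of both guarantees, including their running times. For the second, the earlier proofs solve an auxiliary problem exactly and then compare it with the original problem by rounding. We replace both steps with one averaging inequality over at most $K$ links of a cut. For the first, we shorten the standard rounding argument and drop Banner and Orda's assumption that the length bounds are of comparable size.

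**Keywords:** Multipath routing, Congestion, $k$-splittable flow, Length-bounded flow, Approximation.

## 1. Introduction

A demand that overloads one path can often be carried comfortably by several. In practice the freedom to split traffic is limited in two ways: long paths degrade service, and every additional path has to be set up and maintained. Under either limitation, minimizing congestion is NP-hard [1]. The main result of Banner and Orda [1] is a pair of approximation guarantees, one for each limitation.

Previous proofs for a bounded *number* of paths pass through an auxiliary problem in which traffic travels in equal shares. In [2], Baier, Köhler and Skutella solve that problem by augmenting paths and establish a max-flow min-cut theorem for it. They then round the path values of an optimal solution to show that equal shares lose a factor of at most 2. In [1], the auxiliary problem is solved by listing the possible values of its optimum and searching that list with an integral maximum-flow test. A rounding argument then gives the factor $1+1/r$.

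For bounded *length*, Fleischer and Skutella [3] and Baier [4] obtain approximation schemes from the ellipsoid method, using an approximation scheme for restricted shortest paths to separate the dual. In [1], link weights are rounded down and a linear program indexed by accumulated weight is solved. Paths are then extracted by a dedicated procedure, and their loops are removed to control the rounding error.

### Our Results

We prove both guarantees of [1] for every feasible instance. Here $N$ and $M$ are the numbers of nodes and links.

Consider first the restriction on length (Theorems 3.2 and 3.3 of [1]). For any number of commodities, we find a routing whose congestion is at most the optimum and whose paths exceed their bounds by a factor of at most $1+\varepsilon$. The time is polynomial in the input size and $1/\varepsilon$, whatever the ratios between the bounds. The ingredients are standard: scaling as for restricted shortest paths [5], and the time-expanded network [6], which is also used with upward rounding in [3]. The gain here is the removal of steps, not a new method. The error bound holds for paths with loops, and ordinary flow decomposition replaces the extraction procedure.

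Consider now the restriction on the number of paths (Corollary 4.1 of [1]), where our argument differs from the earlier ones. For a single commodity, $r\ge1$ and $q=\lceil Kr\rceil$, we find at most $q$ paths whose congestion is within a factor
$$1+\frac{K-1}{q}<1+\frac1r$$
of the optimum for $K$ paths. This takes $O(\min\{q,M\}(M+N\log N))$ operations, which is within the time bounds of [1], including its bound $O(M\log N\,(M+N\log N))$ for $r=1$.

The augmentation rule is essentially that of [2], and a careful count in the rounding argument would also give this constant. Our contribution is the analysis. Lemma 4.1 compares each greedy choice directly with the optimal $K$ paths, an argument we have not found in earlier work. As a result, no optimal solution is rounded, and nothing has to be proved optimal for the auxiliary problem.

The hardness results of [1] and its extensions to related problems are not treated here.

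### Organization

Section 2 fixes the model and states the textbook facts that we use. Section 3 treats the restriction on length, and Section 4 the restriction on the number of paths. These two sections are independent. Section 5 raises two questions.

## 2. Model and Problems Formulation

A *network* is a directed graph $G(V,E)$ without isolated nodes. Each link $e$ has a capacity $c_e>0$ and a weight $w_e>0$. Paths may repeat nodes and links, and repeated links are counted with multiplicity. The weight $W(p)$ of a path $p$ is the total weight of its links. Each *commodity* $i\in\beta$ has a source $s_i$, a target $t_i\neq s_i$ and a demand $\gamma_i>0$. Input numbers are rational.

**Definition 2.1** A *path flow* distributes each demand $\gamma_i$ over finitely many paths from $s_i$ to $t_i$. If $f_e$ is the resulting load of link $e$, the *congestion* is $\max_e f_e/c_e$. It may exceed 1.

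**Definition 2.2** An *$s$–$t$ flow* is a non-negative vector $x$ on the links that is conserved at every node other than $s$ and $t$. Its *value* is the net outflow of $s$.

By summing the conservation equations, the value equals the net outflow of any node set that contains $s$ but not $t$.

We keep the problem names of [1].

**Problem RMP (Restricted Multipath)** Each commodity $i$ has a bound $W_i>0$. Minimize the congestion over path flows in which commodity $i$ uses only paths of weight at most $W_i$.

**Problem KPR (K-Path Routing)** Each commodity $i$ has an integer bound $K_i\ge1$. Minimize the congestion over path flows in which commodity $i$ uses at most $K_i$ paths.

We assume that the instance is feasible, which shortest-path computations decide, and we write $\alpha^*>0$ for its optimum. Deleting loops increases no weight, load or path count. Hence both problems have optimal solutions that use only simple paths.

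We use the following facts.

- **F1 (Flow decomposition [6], [7]).** Let $x$ be an $s$–$t$ flow of value $\gamma>0$ in a graph with $n$ nodes and $m$ links. In $O(nm)$ operations one can distribute $\gamma$ over at most $m$ simple $s$–$t$ paths so that each link $e$ has load at most $x_e$.
- **F2 ([8]).** Rational linear programs can be solved in polynomial time.
- **F3 ([9]).** A maximum flow can be found in $O(NM\log N)$ operations.
- **F4 ([10]).** A heap of at most $N$ items can support insertion and key decrease in $O(1)$ amortized time, and removal of the minimum in $O(\log N)$ amortized time.

## 3. Solution of Problem RMP

In this section we replace the weights by small integers, so that the accumulated weight of a path can be recorded in the nodes it visits. We may assume that $0<\varepsilon\le1$.

### 3.1 Linear Programming Formulation

Put
$$Q=\lceil N/\varepsilon\rceil,\qquad L=Q+N,\qquad \ell^i_e=\lceil Qw_e/W_i\rceil .$$
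Call an $s_i$–$t_i$ path $p$ *short* if $\sum_{e\in p}\ell^i_e\le L$.

For each commodity $i$, define a graph $H_i$. Its nodes are a sink $z_i$ and the pairs $(v,k)$ with $v\in V$ and $k\in\{0,\dots,L\}$. Each link $e=(u,v)$ has a *copy* from $(u,k)$ to $(v,k+\ell^i_e)$ whenever $k+\ell^i_e\le L$. Each node $(t_i,k)$ has a link to $z_i$. Forgetting the second coordinate and the last link is a bijection from the $(s_i,0)$–$z_i$ paths of $H_i$ to the short $s_i$–$t_i$ paths of $G$.

> Minimize $\alpha$ subject to:
>
> 1. For each $i\in\beta$, $x^i$ is an $(s_i,0)$–$z_i$ flow of value $\gamma_i$ in $H_i$.
> 2. For each $e\in E$, the total flow on all copies of $e$, in all the graphs $H_i$, is at most $\alpha c_e$.

*Fig. 3.1: The layered program*

### 3.2 Approximation Scheme for Problem RMP

The scheme solves the layered program, decomposes each $x^i$ by F1, and maps the resulting paths back to $G$.

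**Theorem 3.1** For every feasible instance of Problem RMP, the scheme returns a path flow of congestion at most $\alpha^*$ in which each path of commodity $i$ has weight at most $(1+\varepsilon)W_i$. Its running time is polynomial in the input size and $1/\varepsilon$.

**Proof** A simple $s_i$–$t_i$ path of weight at most $W_i$ has fewer than $N$ links. Hence
$$\sum_{e\in p}\ell^i_e\le Q\,\frac{W(p)}{W_i}+N\le L,$$
so the path is short. An optimal solution on simple paths therefore lifts to a solution of the program with $\alpha=\alpha^*$. By F1, the output meets every demand with congestion at most $\alpha^*$.

Every output path is short, and a short path, simple or not, satisfies
$$W(p)\le\frac{W_i}{Q}\sum_{e\in p}\ell^i_e\le\Big(1+\frac NQ\Big)W_i\le(1+\varepsilon)W_i .$$

Finally, the program has $O(|\beta|MN/\varepsilon)$ variables and constraints, so F1 and F2 give the running time. ■

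**Remark 3.1** If simple paths are wanted, loops can be deleted from the output. For integer weights and bounds, building $H_i$ with $\ell^i_e=w_e$ and $L=W_i$ gives an exact pseudo-polynomial algorithm, as in [1].

## 4. Solution of Problem KPR

As in [1], the scheme of this section is for a single commodity, with source $s$, target $t$, demand $\gamma$ and path bound $K$. Fix $r\ge1$ and put
$$q=\lceil Kr\rceil,\qquad \lambda=\frac{(q+K-1)\,\alpha^*}{\gamma}.$$
We shall send $q$ units, one at a time, without ever placing more than $\lambda c_e$ units on a link $e$. The number $\lambda$ appears only in the analysis.

### 4.1 Why is there always room for one more unit?

An augmenting path can cross a cut backwards along any link that carries flow into it. If there is no such link, the following lemma supplies a link that can be crossed forwards.

**Lemma 4.1** Let $x$ be an $s$–$t$ flow of value at most $q-1$, and let $S\subseteq V$ contain $s$ but not $t$. If $x$ is zero on all links entering $S$, then some link $e$ leaving $S$ satisfies $x_e+1\le\lambda c_e$.

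**Proof** On each path of an optimal solution, choose one link that leaves $S$. The chosen links form a set $F$ with $1\le|F|\le K$. In that solution the whole demand passes through $F$, so $\gamma\le\alpha^*\sum_{e\in F}c_e$. Since $x$ sends nothing into $S$, it sends at most $q-1$ out of $S$. Therefore
$$\sum_{e\in F}(x_e+1)\;\le\;q-1+K\;=\;\frac{\lambda\gamma}{\alpha^*}\;\le\;\sum_{e\in F}\lambda c_e ,$$
and some $e\in F$ has the required property. ■

### 4.2 Approximation Scheme for Problem KPR

The lemma shows that the link minimizing $(x_e+1)/c_e$ is a safe choice, and this choice can be made without knowing $\lambda$. Fig. 4.1 specifies the resulting scheme. Its first step serves only to bound the running time when $q$ is large.

> 1. If $q\ge M$, compute a maximum $s$–$t$ flow, scale it to value $\gamma$, and return its decomposition by F1.
> 2. Set $x\leftarrow0$ and perform $q$ rounds of the following.
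>    - **a.** Set $S\leftarrow\{s\}$. While $t\notin S$, select a link and add its outer endpoint to $S$. Select a link entering $S$ with $x_e>0$ if there is one. Otherwise, select a link leaving $S$ that minimizes $(x_e+1)/c_e$.
>    - **b.** Ignoring directions, the links selected in this round form a tree. Along its path from $s$ to $t$, increase $x_e$ by 1 on forward links and decrease it by 1 on backward links.
> 3. Repeat $q$ times: find a simple $s$–$t$ path on which $x$ is positive, decrease $x$ by 1 along it, and route $\gamma/q$ of the demand over it.

*Fig. 4.1: The greedy scheme*

**Theorem 4.1** For every feasible single-commodity instance of Problem KPR and every $r\ge1$, the greedy scheme routes the demand over at most $q=\lceil Kr\rceil$ paths with congestion at most
$$\Big(1+\frac{K-1}{q}\Big)\alpha^*<\Big(1+\frac1r\Big)\alpha^* .$$
It uses $O(\min\{q,M\}(M+N\log N))$ operations.

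**Proof** Suppose first that $q<M$. We claim that after $j$ rounds, $x$ is an integral $s$–$t$ flow of value $j$ with $x_e\le\lambda c_e$ for all $e$. This is clear for $j=0$, so assume it for some $j\le q-1$.

By Lemma 4.1, step 2a can always select a link, and every link selected as leaving $S$ has $x_e+1\le\lambda c_e$. By integrality, every link selected as entering $S$ has $x_e\ge1$. The forward links of the tree path are of the first kind, and its backward links are of the second. Thus step 2b raises the value by 1 and preserves $0\le x_e\le\lambda c_e$, which proves the claim.

In step 3, the remaining flow is integral and has positive value before each repetition, so F1 guarantees the required path. The output has at most $q$ paths, and its congestion is at most
$$\frac{\gamma}{q}\,\lambda=\Big(1+\frac{K-1}{q}\Big)\alpha^*.$$

To implement step 2a, keep the nodes outside $S$ in a heap, as in Prim's algorithm. The key of $v$ is 0 if $v$ sends flow into $S$. Otherwise it is the least $(x_e+1)/c_e$ over links from $S$ to $v$, or $\infty$ if there are none. By F4, a round takes $O(M+N\log N)$ operations. Step 3 consists of $q$ graph searches.

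Suppose now that $q\ge M$. An optimal solution divided by $\alpha^*$ respects the capacities, so the maximum flow value $\Phi$ is at least $\gamma/\alpha^*$. Hence step 1 gives congestion at most $\gamma/\Phi\le\alpha^*$. By F1 and F3, it uses at most $M\le q$ paths and $O(NM\log N)$ operations. ■

**Remark 4.1** For $r=1$, the scheme respects the bound of $K$ paths and has approximation ratio at most $2-1/K$.

**Remark 4.2** No routing in $q$ equal shares can guarantee a smaller factor. Let the network consist of $K$ internally disjoint $s$–$t$ paths, one with link capacities $q$ and the others with link capacities 1. For $\gamma=q+K-1$ we have $\alpha^*=1$. Either some share uses a path of capacity 1, or all shares use the path of capacity $q$. In both cases the congestion is at least $\gamma/q=1+(K-1)/q$.

### 4.3 Extension to Several Commodities

Theorem 4.7 of [1] is an existence statement for several commodities. We did not need it above, but it follows from the same claim.

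**Corollary 4.1** Consider a feasible instance of Problem KPR with any number of commodities. Let $r\ge1$ and $\sigma_i=\gamma_i/(K_ir)$. Then at least $\gamma_i$ units of each commodity $i$ can be routed simultaneously, in shares of size $\sigma_i$, with congestion at most $(1+1/r)\alpha^*$.

**Proof** Let $f^i_e$ be the load that commodity $i$ places on $e$ in an optimal solution. Take the positive values $f^i_e$ as the capacities of an instance for commodity $i$ alone. Its optimum is at most 1.

The analysis of steps 2 and 3 holds for every $q$ and all positive capacities. It yields $q_i=\lceil K_ir\rceil$ unit paths whose load on $e$ is at most
$$(q_i+K_i-1)\,\frac{f^i_e}{\gamma_i}\le K_i(r+1)\,\frac{f^i_e}{\gamma_i}.$$
Sending $\sigma_i$ over each of these paths delivers $q_i\sigma_i\ge\gamma_i$, with load at most $(1+1/r)f^i_e$ on $e$. Summing over $i$ completes the proof. ■

## 5. Future Research

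**Unequal shares.** By Remark 4.2, a better factor requires shares of different sizes. It would be useful to know whether an inequality like that of Lemma 4.1 can guide the choice of these sizes.

**Both restrictions together.** The backward steps of Fig. 4.1 reconnect earlier paths and give no control over their weights. We leave open whether a comparably direct argument can bound the number and the weight of the paths at the same time.
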